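# How Good Can Fourier Features Be in Gaussian Process Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rank that Fourier features need, under the best choice of frequencies and weights, to approximate a Gaussian process in Kullback–Leibler divergence. For the Gaussian kernel on a large convex domain, Mercer truncation is asymptotically optimal among all low-rank approximations, and the ratio of the Fourier rank to the Mercer rank converges. At coarse tolerances the limit is 1. At fine tolerances it is the least redundancy of a tight Fourier frame for the domain. This constant equals 1 exactly when the domain tiles space. For balls it grows exponentially with the dimension, and in dimensions 8 and 24 it is attained by the $E_8$ and Leech lattices. For independently sampled frequencies, or for inputs on curved sets, the gap can be quadratic.

## 1 Introduction

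Gaussian processes (GPs) are a standard prior for regression with uncertainty estimates. Exact inference from $N$ observations requires factorizing an $N\times N$ covariance matrix. A kernel of rank $r$ reduces the cost to $O(Nr^2)$, so one wants the smallest rank that leaves inference essentially unchanged.

Two constructions are common. Mercer truncation keeps the leading eigenfunctions of the kernel under the input distribution. Fourier features replace the kernel's spectral measure by finitely many weighted frequencies. The latter need no eigenfunctions and keep the prior stationary.

Daskalakis, Dellaportas and Panos (2022) bounded the Kullback–Leibler (KL) divergence between the exact and approximate marginal likelihoods for both constructions. Their bounds and experiments favor Mercer truncation. This leaves open whether the gap comes from a poor choice of frequencies, or whether every Fourier approximation must suffer it.

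We show that the answer depends on the shape of the input domain and on the tolerance. Our main result (Thm 2) gives the exact asymptotic rank of three approximations of the Gaussian kernel on a convex domain: the best low-rank matrix, Mercer truncation, and the best Fourier features. The first two agree. The third agrees with them when the allowed divergence is polynomially larger than the volume of the domain. When it is polynomially smaller, they agree if and only if the domain tiles space by translations. On a ball in $\mathbb R^D$, Fourier features then need at least $2^{(0.599-o(1))D}$ times the Mercer rank.

Two further results identify larger gaps. At a constant tolerance, sampling the frequencies independently squares the required rank, whatever the sampling distribution (Thm 5). For inputs on a circle or a torus, even optimal frequencies need the square of the Mercer rank, which matches a general upper bound (Thm 6).

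**Paper Roadmap.** Sec 2 reviews earlier work and Sec 3 defines the ranks we compare. Sec 4 states the results. All proofs are in Appendix A.

## 2 Related work

Rahimi and Recht (2007) introduced random Fourier features. Later work chooses the frequencies by importance sampling (Avron et al. 2017), quadrature (Dao, De Sa and Ré 2017), Cartesian grids (Barnett, Greengard and Rachh 2023) or likelihood maximization (Lázaro-Gredilla et al. 2010). Avron et al. also prove a lower bound for the classical sampling distribution. Thms 2 and 6 bound the rank from below for arbitrary frequencies and weights. Other KL analyses of low-rank GPs include Stein (2014) and Burt, Rasmussen and van der Wilk (2019).

The link between lattice sampling and packing goes back to Petersen and Middleton (1962). Linear programming bounds for designs and packings are due, among others, to Yudin (1997), Gorbachev (2000) and Cohn and Elkies (2003). The preprint arXiv:2612.22017 develops such bounds for exponential frames and recovers the packing program for tight frames. We therefore claim no novelty for Prop 3, which collects the geometric facts we need. Our contribution is to prove that this geometry determines the rank needed in noisy GP regression with random inputs.

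Several proof ideas are borrowed. We count eigenvalues as in Landau (1967). Lemma 8 combines a translation argument for exponential sums (see Erdélyi, Musco and Musco 2020) with the sampling argument of Cohen, Davenport and Leviatan (2013). Our coarse-tolerance construction uses unions of lattice cosets, as in Kolountzakis (2015). Thm 6 uses the classical Carathéodory–Tchakaloff argument, and a difference-set obstruction like the one Kämmerer, Kunis and Potts (2012) found for lattice rules.

## 3 Preliminaries

### 3.1 GP regression

The inputs $X=(x_1,\dots,x_N)$ are independent draws from a distribution $\mu$ on $\mathbb R^D$. The kernel $k(x-x')$ is real, continuous and stationary, with $k(0)=1$, and $K$ is its matrix on $X$. The noise variance $\sigma^2>0$ is fixed. For $\Sigma\succeq0$ we write
$$\mathrm{KL}(\Sigma)=\mathrm{KL}\big(\mathcal N(0,K+\sigma^2I)\,\|\,\mathcal N(0,\Sigma+\sigma^2I)\big).$$

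Let $e_\omega(x)=e^{2\pi i\omega\cdot x}$ and $\hat g(\omega)=\int g\,e_{-\omega}$. The *Gaussian kernel* is $k(v)=e^{-\pi\|v\|^2}$, with spectral density $S(\omega)=e^{-\pi\|\omega\|^2}$. We write $|A|$ for volume and $B_T$ for the centered ball of radius $T$.

### 3.2 Low-rank GP regression

Let $k(x-x')=\sum_j\lambda_ju_j(x)u_j(x')$ be the Mercer expansion under $\mu$, with $\lambda_1\ge\lambda_2\ge\cdots$. *Mercer truncation* keeps the first $r$ terms. Set $\Lambda_{>r}=\sum_{j>r}\lambda_j$.

A *Fourier model* of rank $r$ is a symmetric positive measure $w=\sum_{j=1}^rw_j\delta_{\omega_j}$, with kernel
$$k_w(v)=\sum_{j=1}^rw_je_{\omega_j}(v).$$
Each pair $\pm\omega_j$ supplies a cosine and a sine feature. By Bochner's theorem, every continuous stationary kernel of finite rank has this form. We also require $k_w(0)\le N$, a mild condition since the target variance is 1.

For a tolerance $\gamma$, we consider the least rank at which $\mathrm{KL}(\Sigma)\le\gamma$ holds with probability at least $1/2$ over $X$. We denote it by

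- $r_*$ when $\Sigma\succeq0$ is arbitrary and may depend on $X$;
- $r_M$ when $\Sigma$ comes from Mercer truncation;
- $r_F$ when $\Sigma$ comes from the best Fourier model chosen with knowledge of $k,\mu,N,\sigma,\gamma$.

By averaging, lower bounds on $r_F$ also apply to randomized Fourier models independent of $X$.

## 4 Approximation guarantees

We begin with standard facts. Let $\Psi(t)=t-1-\log t$. For Hermitian $A,B\succ0$, let $\mathcal D(A,B)=\sum_j\Psi(\lambda_j(B^{-1}A))$, so that $2\,\mathrm{KL}(\Sigma)=\mathcal D(K+\sigma^2I,\Sigma+\sigma^2I)$.

**Proposition 1** (Proof in Appendix A).

(a) *If $C\succeq0$, then $\mathcal D(MAM^*+C,MBM^*+C)\le\mathcal D(A,B)$ whenever the left side is defined.*

(b) *$\mathrm{KL}(\Sigma)\le\|K-\Sigma\|_F^2/(4\sigma^4)$.*

(c) *If $K\preceq\Sigma+E$ with $E\succeq0$, then $2\,\mathrm{KL}(\Sigma)\le\sigma^{-2}\operatorname{Tr}E+\log\det(I+\sigma^{-2}\Sigma)$. The last term can be dropped if $\Sigma\preceq K$.*

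(d) *If $\Sigma$ has rank at most $r$, then $2\,\mathrm{KL}(\Sigma)\ge\sum_{j>r}\Psi(1+\lambda_j(K)/\sigma^2)$.*

### 4.1 Guarantees for optimal Fourier features

Let $\Omega\subset\mathbb R^D$ be a convex body. A positive measure $\nu=\sum_j\nu_j\delta_{\omega_j}$ with locally finite support is a *tight frame* for $\Omega$ if
$$\int|\hat g|^2\,d\nu=\|g\|_2^2\qquad\text{for all }g\in L^2(\Omega).\tag{1}$$
Its density is $\operatorname{dens}\nu=\limsup_{T\to\infty}\#\{j:\omega_j\in B_T\}/|B_T|$. The *redundancy* of $\Omega$ is
$$\kappa(\Omega)=\inf\{\operatorname{dens}\nu/|\Omega|:\ \nu\text{ is a tight frame for }\Omega\}.$$

We dilate $\Omega$ by a factor $R\to\infty$, with $D$ fixed. This is equivalent to shrinking the length scale on a fixed domain. For $t>0$, put
$$F_t=\sqrt{t\log R/\pi},\qquad r(t)=|R\Omega|\,|B_{F_t}|.$$

**Theorem 2** (Proof in Appendix A). *Let $k$ be Gaussian, and let the density of $\mu$ lie between two fixed positive multiples of $R^{-D}1_{R\Omega}$. Let $N=\lceil R^a\rceil$ and $\gamma=\gamma_0R^b$, where $\gamma_0>0$, $a>D$, $b<a$ and $b\ne D$. Set $\tau=a-\max\{b,(b+D)/2\}$. Then, as $R\to\infty$,*
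$$r_*\sim r_M\sim r(\tau),\qquad
\frac{r_F}{r_M}\longrightarrow\begin{cases}1,&b>D,\\ \kappa(\Omega),&b<D.\end{cases}$$
*If $a>2D$, the lower bound on $r_F$ also holds for Fourier models chosen after seeing $X$, provided their frequencies have norm at most $N$.*

The case $b=0$ asks that the two log-marginal likelihoods differ by at most a constant in expectation.

To evaluate the limit, let $\Delta_{\rm lat}(\Omega)$ be the largest density of a lattice packing of $\Omega$. Let $\Delta_{\rm LP}(\Omega)=\inf|\Omega|g(0)/\hat g(0)$ be the Cohn–Elkies bound. The infimum is over real, continuous, integrable $g$ with $\hat g\ge0$, $\hat g(0)>0$, and $g\le0$ outside $\Omega-\Omega$.

**Proposition 3** (Proof in Appendix A). *We have $1/\Delta_{\rm LP}(\Omega)\le\kappa(\Omega)\le1/\Delta_{\rm lat}(\Omega)$. Moreover $\kappa(\Omega)\ge1$, with equality if and only if $\Omega$ tiles $\mathbb R^D$ by translations.*

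For balls, $\Delta_{\rm LP}=\Delta_{\rm lat}$ in dimensions 8 and 24 (Viazovska 2017; Cohn et al. 2017). In high dimensions, $\Delta_{\rm LP}\le2^{-(0.599-o(1))D}$ by the Kabatiansky–Levenshtein bound and Thm 3.4 of Cohn and Zhao (2014). Minkowski's bound gives $\Delta_{\rm lat}\ge2^{-D}$. For $b<D$, Thm 2 therefore yields:

| Input domain | Limit of $r_F/r_M$ | Optimal frequencies |
|---|---|---|
| Box | $1$ | Cartesian grid |
| Ball, $D=8$ | $384/\pi^4\approx3.94$ | $E_8$ lattice |
| Ball, $D=24$ | $12!/\pi^{12}\approx518$ | Leech lattice |
| Ball, large $D$ | between $2^{(0.599-o(1))D}$ and $2^D$ | unknown |

In the first three rows the model is explicit. Take the dual of a densest lattice packing of $(1+\delta)R\Omega$, keep its points in $B_{F_{\tau+\delta}}$, and weight them in proportion to $S$. The rank approaches the optimum as $\delta\downarrow0$.

The exponential gap does not require a hard boundary. It also occurs for the Gaussian inputs considered by Daskalakis et al.

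**Corollary 4** (Proof in Appendix A). *Let $k$ be Gaussian and let $\mu$ have density $R^{-D}e^{-\pi\|x\|^2/R^2}$. Let $N=\lceil R^a\rceil$ with $a>D$, and fix $\gamma$. Then*
$$\liminf_{R\to\infty}r_F/r_M\ \ge\ \kappa(B_1)\,(1-D/a)^D.$$

### 4.2 Limits of random feature approximation

The frequencies above are placed jointly. Independent sampling is polynomially worse, even on a box.

**Theorem 5** (Proof in Appendix A). *In the setting of Thm 2 with $b<D$, let $w=\sum_{j=1}^mW_j(\delta_{\omega_j}+\delta_{-\omega_j})$. Suppose the pairs $(W_j,\omega_j)$ are i.i.d. and independent of $X$, with $W_j\ge0$ and a law that may depend on $R$ and $m$. If $k_w(0)\le N$ and $\mathrm{KL}(\Sigma)\le\gamma$ hold together with probability at least $1/2$, then*
$$m\ge R^{\min\{a,\,2D-b\}-o(1)}.$$

For fixed $\gamma$ and $a\ge2D$, this bound is $r_M^{2-o(1)}$.

### 4.3 Guarantees for general input distributions

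By Prop 1(c), Mercer truncation satisfies $\mathbb E\,\mathrm{KL}\le N\Lambda_{>r}/(2\sigma^2)$. This is the expectation form of the guarantee of Daskalakis et al. Fourier features can always match it, up to a factor of two, by squaring the rank. The square cannot be replaced by a smaller power.

**Theorem 6** (Proof in Appendix A).

(a) *For every $k$, $\mu$ and $r$, some Fourier model of rank at most $r(r+1)+2$ has $\mathbb E\,\mathrm{KL}(\Sigma)\le N\Lambda_{>r}/\sigma^2$.*

(b) *Let $d\ge1$, and let $\mu$ be uniform on the sphere $R\,\mathbb S^d$, with $D=d+1$, or on the torus $R\,(\mathbb S^1)^d$, with $D=2d$. Fix $\gamma$ and an exponentially decaying kernel, such as a Gaussian or Matérn kernel. There is $c>0$ such that $r_F\ge cR^D$ for all large $R$ and all $N\ge R^{2d}$.*

(c) *For the Gaussian kernel on the torus, with $R^{2d}\le N\le R^{O(1)}$, some $r=O(R^d\log^{d/2}R)$ has $N\Lambda_{>r}\to0$. Hence $r_F\ge r_M^{2-o(1)}$ for fixed $\gamma$.*

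### 4.4 Consequences for GP regression

By the chain rule, $\mathrm{KL}(\Sigma)$ is the expected total excess log-loss from predicting each response given the earlier ones with the approximate GP. Our upper and lower bounds are therefore also statements about sequential prediction. The upper bounds pass to held-out predictive densities by including the test inputs in $X$, as in Daskalakis et al.

The exact limit in Thm 2 is proved only for the Gaussian kernel, and we do not treat $b=D$. The Fourier lower bounds concern stationary approximations, so they do not cover sinusoidal bases with correlated coefficients.

## A Omitted proofs

Constants $c,C>0$ do not depend on $R$. A quantity is *negligible* if it is $O(R^{-j})$ for every $j$.

### Proof of Proposition 1

The quantity $\mathcal D$ is the KL divergence between circular complex Gaussians, so (a) is the data-processing inequality. Next,
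$$\mathcal D(A,B)=\operatorname{Tr}B^{-1}(A-B)+\log\det B-\log\det A.$$
This gives (c). It also shows that $\mathcal D$ is the first-order Taylor remainder of $-\log\det$. The Hessian of that function has norm at most $\sigma^{-4}$ on matrices $\succeq\sigma^2I$, which gives (b). For (d), use (a) to project onto $\ker\Sigma$ and apply eigenvalue interlacing. ∎

### Three lemmas

The first lemma says that a tight frame is an accurate quadrature rule.

**Lemma 7.** *A tight frame $\nu$ for $\Omega$ gives each unit ball mass at most $C(\Omega)$. Moreover, for every Schwartz function $f$ and every $j$,*
$$T^{-D}\int f(\omega/T)e_\omega(u)\,d\nu(\omega)=\check f(Tu)+O(T^{-j}),$$
*where $\check f(v)=\int f(\omega)e_\omega(v)\,d\omega$. The error is uniform for $u$ in compact subsets of $\operatorname{int}(\Omega-\Omega)$ and for $f$ in bounded families of Schwartz functions.*

*Proof.* For the first claim, apply (1) to the modulations of one function whose transform is nonzero at the origin.

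Polarizing (1) gives $\int\hat\psi\,d\nu=\psi(0)$ whenever $\psi=g*\overline{h(-\cdot)}$ with $g,h\in C_c^\infty(\operatorname{int}\Omega)$. Let $h$ approach a point mass and use a partition of unity. The identity then holds for all $\psi\in C_c^\infty(\operatorname{int}(\Omega-\Omega))$.

Now take $\psi(z)=\check f(T(u+z))$, for which $\hat\psi(\omega)=T^{-D}f(\omega/T)e_\omega(u)$. Multiply $\psi$ by a fixed smooth cutoff supported in $\operatorname{int}(\Omega-\Omega)$ and equal to 1 near all the points $-u$. This changes $\psi$ by $O(T^{-j})$ in every Schwartz seminorm. Since $\nu$ is tempered, the claim follows. ∎

The next two lemmas assume the following, for some fixed $\epsilon>0$.

**(A)** The kernel is Gaussian and $N\le R^{1/\epsilon}$. The input density $p$ satisfies $Np\ge n\ge R^{2\epsilon}$ on $R\Omega$. The Fourier model $w$ does not depend on $X$ and has at most $nR^{D-\epsilon}$ atoms.

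Given $\varphi\in C_c^\infty(\operatorname{int}\Omega)$ with $\|\varphi\|_2=1$, define the smoothed spectrum
$$Y_w(\xi)=R^D\int|\hat\varphi(R(\omega-\xi))|^2\,dw(\omega).$$
Define $Y_S$ in the same way from $S(\omega)\,d\omega$. We show that the noisy samples detect differences between $Y_w$ and $Y_S$.

**Lemma 8.** *Assume (A) and fix a convex body $\Omega'\subset\operatorname{int}\Omega$. With probability $1-o(1)$, the following hold.*

(i) *There is $\mathcal T:\mathbb C^N\to L^2(R\Omega')$ with $\|\mathcal T\|^2\le2/n$ such that $\mathcal TK\mathcal T^*$ and $\mathcal T\Sigma\mathcal T^*$ differ negligibly, in norm, from the integral operators with kernels $k$ and $k_w$.*

(ii) *Fix $\eta>0$ and $\varphi$ supported in $\Omega'$, and put $s=4\sigma^2/n$. Every set $\Xi$ of $R^{O(1)}$ frequencies with mutual distances at least $R^{\eta-1}$ satisfies*
$$\sum_{\xi\in\Xi}\Psi\Big(\frac{Y_S(\xi)+s}{Y_w(\xi)+s}\Big)\le2\,\mathrm{KL}(\Sigma)+\text{negligible}.\tag{2}$$

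*Proof.* Discretize $S$ on a grid of spacing $1/(CR)$, restricted to $B_{\log R}$. By Poisson summation, the resulting model $w^\circ$ has $R^{D+o(1)}$ atoms and reproduces $k$ on $R(\Omega-\Omega)$ with negligible error. Let $V$ be the span of the exponentials of $w$ and $w^\circ$. Its dimension $m$ is at most $2nR^{D-\epsilon}$.

Put $\ell=R/\log^2R$ and $q(x)=\exp(-\operatorname{dist}(x,R\Omega')/\ell)$. The squared moduli of an orthonormal basis of $V$ in $L^2(B_\ell)$ have total integral $m$. So there is $u\in B_\ell$ with
$$|f(u)|^2\le\frac m{|B_\ell|}\int_{B_\ell}|f|^2\qquad(f\in V).$$
The space $V$ is translation invariant, and $q\ge e^{-2}q(x)$ on $x-u+B_\ell$. Therefore
$$q(x)|f(x)|^2\le\frac{e^2m}{|B_\ell|}\int q|f|^2\qquad(x\in\mathbb R^D,\ f\in V).$$

Give $V$ the norm $(\int q|f|^2)^{1/2}$ and consider the independent quadratic forms
$$H_i(f)=\frac{1_{R\Omega}(x_i)\,q(x_i)|f(x_i)|^2}{Np(x_i)}+\frac1N\int_{(R\Omega)^c}q|f|^2.$$
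Their means sum to the identity, and each has norm at most $Cm/(n\ell^D)$. By the matrix Chernoff bound (Tropp 2012), their sum is at least half the identity, except with probability
$$m\exp(-cn\ell^D/m)=o(1).\tag{3}$$

The integral of $q$ outside $R\Omega$ is negligible. On the good event, every $f=\sum c_\omega e_\omega\in V$ thus satisfies
$$\|f\|^2_{L^2(R\Omega')}\le\frac2n\sum_{x_i\in R\Omega}|f(x_i)|^2+\zeta^2\|c\|^2,$$
with $\zeta$ negligible. In other words, the map $(\sqrt{2/n}\,(f(x_i))_{x_i\in R\Omega},\,\zeta c)\mapsto f$ is a contraction. Extend it by zero on the orthogonal complement of its domain. Let $\mathcal T$ be $\sqrt{2/n}$ times its first block, ignoring inputs outside $R\Omega$. Then $\mathcal T$ recovers each exponential in $V$ from its samples with negligible error. Both $w$ and $w^\circ$ have polynomially bounded mass, so (i) follows.

For (ii), let $\Phi$ have columns $R^{-D/2}\varphi(x/R)e_\xi(x)$, $\xi\in\Xi$. Then $\Phi^*\Phi-I$ is negligible, so $M=\Phi^*\mathcal T$ satisfies $\sigma^2MM^*\preceq sI$. Prop 1(a) gives
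$$\mathcal D(MKM^*+sI,\ M\Sigma M^*+sI)\le2\,\mathrm{KL}(\Sigma).$$
Up to negligible errors, the entries of $M\Sigma M^*$ are
$$R^D\int\overline{\hat\varphi(R(\omega-\xi))}\,\hat\varphi(R(\omega-\xi'))\,dw(\omega).$$
When $\xi\ne\xi'$, one of the two arguments has norm at least $R^\eta/2$, so the entry is negligible. The same holds for $MKM^*$. The dimensions, the entries and $1/s$ are all polynomially bounded, so negligible perturbations change $\mathcal D$ negligibly. This proves (2). ∎

The third lemma is the core of the lower bound. It shows that an accurate model looks like a tight frame near a typical frequency.

**Lemma 9.** *Assume (A) with $n=R^{\alpha+o(1)}$. Suppose $\mathrm{KL}(\Sigma)\le R^{b+o(1)}$ with probability at least $1/2$, where $b<D$. Let $U=\{F'\le\|\omega\|<F\}$, where $F'\ge0$, $F-F'\to\infty$ and*
$$\limsup\frac{\pi F^2}{\log R}<\alpha+\frac{D-b}2.$$
*Then $w$ has at least $(\kappa(\Omega)-o(1))\,|R\Omega|\,|U|$ atoms in $U$.*

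*Proof.* Fix $\varphi$ and $\delta>0$. Call $\xi\in U$ *bad* if $|Y_w(\xi)/S(\xi)-1|>\delta$. Since $\hat\varphi$ decays rapidly and $F=O(\sqrt{\log R})$, we have $Y_S=(1+o(1))S$ uniformly on $U$. Also $\Psi(t)\ge c\min\{1,(t-1)^2\}$. Each bad frequency therefore contributes at least
$$c\min\{1,(nS(\xi))^2\}\ge R^{b-D+\eta_0}$$
to (2), for some fixed $\eta_0>0$.

Choose an $X$ for which both the KL bound and Lemma 8 hold. By (2), every translate of $R^{\eta-1}\mathbb Z^D$ contains at most $R^{D-\eta_0+o(1)}$ bad frequencies. Averaging over translates, the bad set has volume at most $R^{\eta D-\eta_0+o(1)}$. This tends to zero for small $\eta$.

Now draw $\xi$ uniformly from the points of $U$ at distance at least 1 from its complement. These points fill a fraction $1-o(1)$ of $U$. Define the random measure
$$\nu_R=\frac{R^D}{S(\xi)}\sum_jw_j\,\delta_{R(\omega_j-\xi)}.$$
We have shown that
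$$\int|\hat\varphi|^2\,d\nu_R\to\|\varphi\|_2^2\quad\text{in probability, for each }\varphi\in C_c^\infty(\operatorname{int}\Omega).\tag{4}$$

Applying (4) to modulations shows that $\nu_R(B)$ is bounded in probability for every bounded $B$. Pass to a subsequence along which $\#(\operatorname{supp}w\cap U)/(R^D|U|)$ tends to its limit inferior $\rho$, which we may assume finite. Along a further subsequence, $\nu_R$ converges in law, in the vague topology, to a random measure $\nu$. This limit has three properties.

*It is stationary.* Shifting $\xi$ by $u/R$ changes its law by $o(1)$ in total variation, and changes $S(\xi)$ by a factor $1+o(1)$.

*It satisfies (1) almost surely.* We have
$$\int_{\|u\|>T}|\hat\varphi|^2\,d\nu_R\le(2\pi T)^{-2}\sum_i\int|\widehat{\partial_i\varphi}|^2\,d\nu_R.$$
By (4), the right side converges in probability to a constant of order $T^{-2}$. So no mass is lost in the limit, and $\int|\hat\varphi|^2d\nu=\|\varphi\|_2^2$ almost surely. Apply this to a countable rational vector space of test functions that is dense in $L^2(\Omega)$. The identity extends to $L^2(\Omega)$, because convergence there implies pointwise convergence of Fourier transforms.

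*Its support has intensity at most $\rho$.* For bounded open $B$, we have $\mathbb E\,\#(\operatorname{supp}\nu_R\cap B)\le(\rho+o(1))|B|$. This count is lower semicontinuous under vague convergence.

By the ergodic theorem for stationary point processes (Daley and Vere-Jones 2008, Sec 12.2), the support of $\nu$ almost surely has a density in growing balls, and this density has mean at most $\rho$. Some realization is thus a tight frame of density at most $\rho$. Hence $\rho\ge\kappa(\Omega)|\Omega|$. ∎

### Proof of Theorem 2

Throughout, $\delta>0$ is fixed and arbitrarily small.

**Step 1: counting eigenvalues.** Let $\mathcal K$ be the integral operator of $k$ on $L^2(R\Omega,dx)$. We claim that, for each $t>0$,
$$\#\{j:\lambda_j(\mathcal K)>R^{-t}\}\sim r(t).\tag{5}$$

For $t'<t$, let $P$ be the compression to $R\Omega$ of the projection onto frequencies in $B=B_{F_{t'}}$. Then $\mathcal K\succeq R^{-t'}P$ and $\operatorname{Tr}P=r(t')$. Moreover,
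$$\operatorname{Tr}P^2=\int|R\Omega\cap(R\Omega+v)|\,|\hat1_B(v)|^2\,dv\sim r(t').$$
Since $0\preceq P\preceq I$, at least $(1-o(1))r(t')$ of its eigenvalues exceed $1/2$. Letting $t'\uparrow t$ gives the lower bound.

For the upper bound, cover $\Omega$ by $J$ nonoverlapping cubes of side $\ell$ and total volume at most $(1+\delta)|\Omega|$. The operator on the dilated union is at most $J$ times the direct sum of the operators on the dilated cubes. On each of these cubes, $k$ differs negligibly from its periodization with period $T=(1+\delta)\ell R$. On a period cell, the periodized operator has eigenvalues $S(j/T)$, $j\in\mathbb Z^D$. By the min–max principle, the count is at most $(1+\delta)^{D+1}(1+o(1))r(t)$. This proves (5).

**Step 2: a sufficient condition when $b<D$.** Suppose that on $R\Omega$ an approximation has error $g(x,x')$ plus a uniformly negligible term. Suppose also that $g$ is positive semidefinite, and that its diagonal and its operator norm on $L^2(R\Omega)$ are at most $R^{-t+o(1)}$, for some $t>\tau$.

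The squared Hilbert–Schmidt norm of $g$ is at most its norm times its trace, so $\iint g^2\le R^{D-2t+o(1)}$. Since $2a-D-2\tau=b$,
$$\mathbb E\|K-\Sigma\|_F^2\le(N^2R^{-D}+N)R^{-2t+o(1)}=o(\gamma).$$
By Prop 1(b), $\mathrm{KL}(\Sigma)\le\gamma$ with probability $1-o(1)$.

**Step 3: the upper bound on $r_M$.** Take $t>\tau$ and truncate at the rank in (5). The density of $\mu$ is comparable to $R^{-D}$, so the remainder $g$ has operator norm at most $CR^{-t}$ on $L^2(R\Omega)$.

To bound its diagonal, fix $x$ with $g(x,x)>0$ and let $f=g(\cdot,x)/\sqrt{g(x,x)}$. The Mercer expansion shows that $\|f\|^2_{L^2(R\Omega)}\le CR^{-t}$, and that $f$ has norm 1 in the reproducing kernel Hilbert space of $k$. Each derivative of $f$ is therefore bounded by a constant.

By convexity, $R\Omega$ contains a translate of $h\Omega$ that contains $x$, for every $h\le1$. Taylor approximation on this set and equivalence of norms on polynomials give, for every $j$,
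$$|f(x)|\le C_j\big(h^{-D/2}\|f\|_{L^2(R\Omega)}+h^j\big).$$
Taking $h=R^{-\eta}$ with $\eta$ small and $j$ large shows that $g(x,x)=f(x)^2\le R^{-t+o(1)}$.

If $b<D$, Step 2 applies. If $b>D$, Prop 1(c) gives $\mathrm{KL}(\Sigma)\le NR^{-t+o(1)}=o(\gamma)$. Letting $t\downarrow\tau$ yields $r_M\le(1+o(1))r(\tau)$.

**Step 4: the lower bound on $r_*$.** Apply Lemma 8(i) with $w=0$ and $n=cR^{a-D}$, and apply (5) to $\Omega'$. Take $\Omega'$ close to $\Omega$ and $t<\tau$ close to $\tau$. With probability $1-o(1)$, at least $(1-\delta)r(\tau)$ eigenvalues of $K$ exceed $cR^{a-D-t}$.

Suppose $\operatorname{rank}\Sigma\le(1-2\delta)r(\tau)$. Since $\delta r(\tau)\ge R^D$ for large $R$, Prop 1(d) gives
$$\mathrm{KL}(\Sigma)\ge cR^D\min\{R^{a-D-t},R^{2(a-D-t)}\}.$$
At $t=\tau$ the right side equals $cR^b$, so for $t<\tau$ it eventually exceeds $\gamma$. Together with Step 3, this proves $r_*\sim r_M\sim r(\tau)$.

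**Step 5: the upper bound on $r_F$ when $b<D$.** Choose a tight frame $\nu$ of density at most $(1+\delta)\kappa(\Omega)|\Omega|$. Put $T=(1+\delta)R$ and $\nu^T=T^{-D}\sum_j\nu_j\delta_{\omega_j/T}$. This is a tight frame for $T\Omega$, and hence for $R\Omega$, since $T\Omega$ contains a translate of $R\Omega$. It gives bounded mass to unit balls.

We must symmetrize it without doubling the rank. Let $\chi:\mathbb R\to[0,1]$ be smooth, vanish on $(-\infty,-1]$, and satisfy $\chi(u)+\chi(-u)=1$. For a unit vector $\theta$, let $\tilde w$ be the sum of $\chi(\theta\cdot\omega)S(\omega)\,\nu^T(d\omega)$ and its reflection. By Lemma 7, $k_{\tilde w}-k$ is negligible on $R(\Omega-\Omega)$, uniformly in $\theta$.

Let $w$ be the restriction of $\tilde w$ to $B_{F_t}$, with $t>\tau$. The discarded measure has mass at most $R^{-t+o(1)}$. By (1), its kernel has operator norm at most $2R^{-t}$. So Step 2 applies.

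It remains to count atoms. For uniformly random $\theta$, the event $\theta\cdot\omega>-1$ has probability $1/2+o(1)$ whenever $\|\omega\|\ge\sqrt{F_t}$. Only $o(r(t))$ atoms of $\nu^T$ have smaller norm. Some $\theta$ therefore gives rank at most $(1+\delta)^{D+1}(\kappa(\Omega)+o(1))r(t)$.

**Step 6: the upper bound on $r_F$ when $b>D$.** Choose a lattice $\mathcal L=\ell\mathbb Z^D$ such that a neighborhood $\Omega^+$ of $\Omega$ is covered by $J$ half-open cells, with $J\ell^D\le(1+\delta)|\Omega|$. Each coset of $\mathcal L$ meets $\Omega^+$ in at most $J$ points. Choose $z$ with $e_z(v)\ne1$ for all nonzero $v\in\mathcal L\cap(\Omega^+-\Omega^+)$. Put
$$z_j=\big(j-\tfrac{J+1}2\big)z,\qquad\Gamma=\bigcup_{j=1}^J(z_j+\mathcal L^*),$$
where $\mathcal L^*$ is the dual lattice. The set $\Gamma$ is symmetric and has density at most $(1+\delta)|\Omega|$.

We claim that every exponential has an expansion on $\Omega$ of the form
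$$e_\xi=\sum_{\zeta\in\Gamma}c_\zeta(\xi)e_\zeta,\qquad|c_\zeta(\xi)|\le C_l(1+\|\zeta-\xi\|)^{-l}\ \text{ for all }l.\tag{6}$$
By $\mathcal L^*$-periodicity of $\Gamma$, it suffices to treat bounded $\xi$. Given $x_0$, list the $v_i\in\mathcal L$ with $x_0+v_i\in\Omega^+$. For $x$ near $x_0$, this list includes every $v\in\mathcal L$ with $x+v\in\Omega$. Consider the equations
$$\sum_je_{z_j}(x+v_i)\,g_j(x)=e_\xi(x+v_i).$$
Up to row scaling, $(e_{z_j}(v_i))$ is a Vandermonde matrix of full row rank. A fixed right inverse gives a smooth local solution, with derivatives bounded uniformly in $\xi$. A partition of unity on $\mathbb R^D/\mathcal L$ then gives smooth periodic $g_j$ with $e_\xi=\sum_je_{z_j}g_j$ on $\Omega$. Their Fourier series give (6).

Take $t>\tau$, and let $w$ put a large constant weight on each point of $R^{-1}\Gamma\cap B_{F_t+1}$. Its rank $r$ is at most $(1+\delta+o(1))r(t)$, and its mass is $O(r)=o(N)$. Let $v_\omega=(e_\omega(x_i))_i$. Rescaling (6) and applying Cauchy–Schwarz gives
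$$v_\omega v_\omega^*\preceq\Sigma+\text{negligible}\cdot I\qquad(\omega\in B_{F_t}).$$
Integrating against $S$ shows that $K\preceq\Sigma+E$, with $E\succeq0$ and $\operatorname{Tr}E\le NR^{-t+o(1)}=o(\gamma)$. Also $\log\det(I+\sigma^{-2}\Sigma)\le r\log(1+N^2/\sigma^2)=o(\gamma)$, because $b>D$. Prop 1(c) completes the step.

**Step 7: the lower bound on $r_F$.** For $b>D$, use $r_F\ge r_*$. For $b<D$, an optimal model has at most $R^{D+o(1)}$ atoms by Step 5, so (A) holds. Apply Lemma 9 with $\alpha=a-D$ and $U=B_{F_t}$, where $t<\tau$. This gives $r_F\ge(\kappa(\Omega)-o(1))r(t)$. Now let $t\uparrow\tau$.

Finally, let $a>2D$ and allow $w$ to depend on $X$. Step 4 already covers $b>D$. For $b<D$, round the frequencies symmetrically to the grid $R^{-\log R}\mathbb Z^D$. This changes $\mathrm{KL}(\Sigma)$ negligibly. There are at most $\exp(R^{D+o(1)})$ possible rounded supports of size $O(r(\tau))$. By (3), Lemma 8 fails for each with probability at most $\exp(-R^{a-D-o(1)})$, and its good event does not depend on the weights.

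With probability $1-o(1)$, the lemma therefore holds for all these models at once. By a diagonal choice, it does so for a slowly growing family of sets $\Omega'$ exhausting $\operatorname{int}\Omega$. The proof of Lemma 9 uses nothing else about $X$, so it applies to any accurate model chosen on this event. ∎

### Proof of Proposition 3

If $\Omega$ packs along a lattice, Parseval's identity shows that the dual lattice, with equal weights, is a tight frame. Its density is the covolume of the packing lattice. Hence $\kappa\le1/\Delta_{\rm lat}$.

Now let $\nu$ be a tight frame of finite density $\rho$. Put $\beta_j=S(\omega_j/T)$ and $V=T^D\int S^2$. As $T\to\infty$, Lemma 7 and integration over the level sets of $S$ give
$$\sum_j\nu_j\beta_j^2\sim V,\qquad\sum_j\beta_j^2\le(\rho+o(1))V.\tag{7}$$

Let $g$ be admissible for $\Delta_{\rm LP}$. After an arbitrarily small rescaling, $g\le0$ outside a compact subset of $\operatorname{int}(\Omega-\Omega)$. On that subset, Lemma 7 approximates $\sum_j\nu_j\beta_je_{\omega_j}(u)$ by $T^Dk(Tu)$. Since $\hat g\ge0$,
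$$\hat g(0)\sum_j\nu_j^2\beta_j^2\le\int g\,\Big|\sum_j\nu_j\beta_je_{\omega_j}\Big|^2\le(g(0)+o(1))V.$$
Cauchy–Schwarz and (7) give $\rho\ge\hat g(0)/g(0)$. Hence $\kappa\ge1/\Delta_{\rm LP}$.

For the last claim, apply (1) to $e_{\omega_j}1_\Omega$:
$$\sum_l\nu_l\,|\hat1_\Omega(\omega_l-\omega_j)|^2=|\Omega|.\tag{8}$$
Thus each deficit $1-|\Omega|\nu_j$ is nonnegative. By (7), the deficits weighted by $\beta_j^2$ sum to at most $(\rho-|\Omega|+o(1))V$. So $\kappa\ge1$.

Suppose $\kappa=1$. By the same estimate, for every $m$ some tight frame has total deficit at most $1/m$ in some ball of radius $m$. Translate these balls to the origin. By the mass bound in Lemma 7, a subsequence of the frames converges vaguely. The limit satisfies (1) for smooth test functions, and so for all of $L^2(\Omega)$. It consists of atoms of mass at least $1/|\Omega|$.

By (8), the corresponding exponentials are orthogonal, and by (1) they are complete. Lev and Matolcsi (2022, Thm 1.1) prove that a convex body with an orthogonal basis of exponentials tiles by translations. Conversely, a convex body that tiles by translations also tiles along a lattice, by the Venkov–McMullen theorem recalled in that paper. Then $\Delta_{\rm lat}=1$, so $\kappa=1$. ∎

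### Proof of Corollary 4

The Mercer eigenvalues are $\prod_{i=1}^D(1-q)q^{j_i}$ with $j_i\ge0$ (see the supplement of Daskalakis et al.), where
$$q=\frac{R^2}{R^2+(1+\sqrt{1+4R^2})/2}=1-\frac{1+o(1)}R.$$
Keeping the indices with $\sum j_i\le(1+\delta)R\log N$ leaves a tail of $N^{-1-\delta+o(1)}$. By Prop 1(c), $r_M\le(1+o(1))(aR\log R)^D/D!$.

We may assume $r_F\le R^D\log^{D+1}R$. Let $L=(a-D)\log R$ and fix $0\le s<s'<1$. On the ball $\pi\|x\|^2\le(1-s')LR^2$, whose radius is $R^{1+o(1)}$, we have $Np\ge e^{s'L}$. Apply Lemma 9 to this ball and to the shell $sL\le\pi\|\omega\|^2<s'L$, with $b=0$ and $\alpha=s'(a-D)$. Summing over a fine partition into shells gives
$$r_F\ge(\kappa(B_1)-o(1))\,\Big|\Big\{(x,\omega):\frac{\pi\|x\|^2}{R^2}+\pi\|\omega\|^2\le L\Big\}\Big|.$$
The volume on the right is $(RL)^D/D!$, and the claim follows. ∎

### Proof of Theorem 5

We first record an anti-concentration bound. Let $Y$ be compound Poisson, with jump measure $\Pi$ on $[0,\infty)$ of mass at most $\lambda$. Put $c_0=1/100$ and $\rho=c_0/\sqrt{1+\lambda}$. Then
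$$\mathbb P(|Y-1|>c_0\rho)\ge c_0.\tag{9}$$

Suppose not. Then $|\mathbb Ee^{itY}|\ge1-3c_0$ for $0\le t\le1/\rho$, so $\int(1-\cos tz)\,d\Pi\le4c_0$. Averaging over $t$ gives $\int\min\{z^2/\rho^2,1\}\,d\Pi\le28c_0$. Jumps larger than $\rho$ thus occur with probability at most $28c_0$. By Cauchy–Schwarz, the other jumps have expected sum at most $c_0$. Hence $\mathbb P(Y\ge1/2)\le30c_0$, a contradiction.

Now suppose $m\le R^{\min\{a,2D-b\}-\epsilon'}$ along a sequence, for some $\epsilon'>0$. Then (A) holds conditionally on $w$, whenever $k_w(0)\le N$. Fix $\varphi$ and a small $\eta$. Let $\Xi=R^{\eta-1}\mathbb Z^D\cap[1,2]^D$, which has $J\asymp R^{(1-\eta)D}$ points. Let $Z_\xi$ be the contribution to $Y_w(\xi)/Y_S(\xi)$ from atoms within $R^{\eta-1}/3$ of $\xi$. The other atoms contribute negligibly when $k_w(0)\le N$.

Put $\delta=c_0^2/\sqrt{1+2m/J}$. On $\Xi$ we have $Y_S\asymp1$, and $s\to0$. So (2) shows that, with probability at least $1/2-o(1)$,
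$$\#\{\xi:|Z_\xi-1|>\delta\}\le C\gamma/\delta^2.\tag{10}$$

If the number of draws is instead Poisson with mean $m$, the $Z_\xi$ are independent compound Poisson variables. Their intensities sum to at most $m$, so at least half have intensity at most $2m/J$. By (9), the count in (10) is at least $cJ$, except with probability $e^{-cJ}$. Conditioning on exactly $m$ draws multiplies this probability by $O(\sqrt m)$.

Hence $J\le C\gamma(1+m/J)$. For small $\eta$ we have $\gamma=o(J)$, so $m\ge cJ^2/\gamma\ge cR^{2D-b-2\eta D}$. This is a contradiction once $2\eta D<\epsilon'$. ∎

### Proof of Theorem 6

**(a)** Consider the symmetric $r\times r$ matrices
$$H(\omega)_{jl}=\iint u_j(x)\cos(2\pi\omega\cdot(x-x'))\,u_l(x')\,d\mu(x)\,d\mu(x').$$
Their mean under the spectral measure of $k$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. By Carathéodory's theorem, this mean is a convex combination of at most $r(r+1)/2+1$ of them. Symmetrizing the frequencies gives a model $w$ of the stated rank, with $k_w(0)=1$.

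Let $f_w$ be a GP with kernel $k_w$, and let $P$ be the projection onto $u_1,\dots,u_r$ in $L^2(\mu)$. Then $Pf_w$ has exactly the law of the Mercer-truncated GP, and
$$\mathbb E\|f_w-Pf_w\|^2_{L^2(\mu)}=1-\sum_{j\le r}\lambda_j=\Lambda_{>r}.$$
Add to $Pf_w$ an independent GP whose kernel is the Mercer remainder. The sum $f$ has kernel $k$, and $\mathbb E\|f-f_w\|^2_{L^2(\mu)}=2\Lambda_{>r}$. By joint convexity of the KL divergence,
$$\mathrm{KL}(\Sigma)\le\frac1{2\sigma^2}\sum_i\mathbb E\big[(f(x_i)-f_w(x_i))^2\mid X\big].$$
Averaging over $X$ proves (a).

**(b)** Let $w$ have rank $r$ and achieve $\mathrm{KL}(\Sigma)\le\gamma$ with probability at least $1/2$. On this event, the eigenvalues $t_j$ of $(\Sigma+\sigma^2I)^{-1}(K+\sigma^2I)$ lie in a fixed compact subset of $(0,\infty)$, and $\sum_j(1/t_j-1)^2\le C$. It follows that
$$k_w(0)\le C,\qquad\|K-\Sigma\|_F\le C\|K+\sigma^2I\|.$$

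Exponential decay gives $\int|k(x-x')|\,d\mu(x')\le CR^{-d}$. Since $NR^{-d}\ge\sqrt N$, a Chernoff bound on the row sums gives $\|K\|\le CNR^{-d}$ with probability $1-o(1)$.

Let $Q$ be the average of $(k-k_w)^2(x_i-x_j)$ over $i\ne j$. We have shown that $Q\le CR^{-2d}$ with probability at least $1/2-o(1)$. As $Q$ is a U-statistic with a bounded nonnegative kernel, $\operatorname{Var}Q\le C\,\mathbb EQ/N$. Chebyshev's inequality and $N\ge R^{2d}$ give
$$\mathbb E\,(k-k_w)^2(x_1-x_2)\le CR^{-2d}.\tag{11}$$
The event $k(x_1-x_2)\ge1/2$ has probability at least $cR^{-d}$. Since $|k_w|\le k_w(0)$, (11) forces $k_w(0)\ge1/4$ for large $R$.

On the unit sphere, the difference of two uniform points has density proportional to $\|v\|^{-1}(4-\|v\|^2)^{(D-3)/2}$ on $B_2$. On the torus it has a product of such planar densities. In both cases, $x_1-x_2$ has density at least $cR^{-D}$ on $B_R$.

Let $g$ be the density of the difference of two independent uniform points of $B_{R/2}$. Then $g\le CR^{-D}1_{B_R}$, $\hat g\ge0$ and $\hat g(0)=1$. Therefore
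$$\frac1{16r}\le\sum_jw_j^2\le\int g\,k_w^2\le2\int g\,k^2+2\int g\,(k-k_w)^2\le C(R^{-D}+R^{-2d}).$$
Since $D\le2d$, this proves (b).

**(c)** On one circle, the kernel at angular distance $\theta$ is $\exp(2\pi R^2(\cos\theta-1))$. Its eigenvalues are its Fourier coefficients. These are the point probabilities of the difference of two independent Poisson variables of mean $\pi R^2$. By a Chernoff bound, the modes beyond $CR\sqrt{\log N}$ have total mass at most $N^{-2}$.

Taking products over the $d$ circles gives $\Lambda_{>r}\le dN^{-2}$ for some $r=O(R^d\log^{d/2}R)$. Prop 1(c) gives $r_M\le r$ for large $R$, while (b) gives $r_F\ge cR^{2d}$. ∎
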